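\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Descent with Exact Active Sets for Constrained Multiobjective Optimization Problems: Jamming, Convergence and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we study descent methods for equality and inequality constrained multiobjective optimization problems (MOPs) whose direction depends only on the objectives and on the constraints that are exactly active. Such methods use no tolerance and no memory, and they may jam at noncritical points. We show that jamming is excluded, uniformly in the starting point, if the relative threshold for leaving a face decreases strictly with the number of active constraints. This yields Pareto critical accumulation points, an $O(\varepsilon^{-2})$ iteration bound, linear convergence for strongly convex problems and a convergent subdivision algorithm. A constant threshold can jam for two linear objectives, but never for one objective. In particular, we obtain convergence and a global complexity bound for Rosen's gradient projection method with nonlinear constraints.
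\end{abstract}

\section{Introduction}
A design is rarely judged by a single number, and it is almost never free of restrictions. A structure should be both light and stiff, for instance, while its stresses stay within given bounds. Such tasks lead to \emph{multiobjective optimization problems} (MOPs), in which several functions are minimized over a set described by equalities and inequalities. The best compromises tend to lie on the boundary of this set. A descent method therefore has to decide repeatedly whether to follow the boundary or to leave it.

Without constraints, the steepest descent method of Fliege and Svaiter \cite{FS00} has Pareto critical accumulation points and finds an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ iterations \cite{FVV19}. It has been extended to convex sets \cite{DI04} and to manifolds \cite{BFO12}, and other methods for constrained MOPs can be found in \cite{FV16,EE25}. Gebken, Peitz and Dellnitz \cite{GPD17} treat general constraints by combining two active set strategies. One regards active inequalities as objectives and leaves the boundary, and the other regards them as equalities and follows it. Their work leaves three points open. First, the proof needs a tolerance $\epsilon>0$ in the definition of the active set, so the accumulation points are not shown to be Pareto critical. Second, it is not clear how to choose the threshold for switching between the strategies. Third, the method is meant to serve as a dynamical system in the subdivision algorithm \cite{DH97,DSH05}. This speaks against remedies that remember earlier iterations, and it requires some control of the discontinuities at the boundary.

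The underlying difficulty is known as \emph{jamming}. If the direction ignores inactive constraints, these may cut off step after step, and the iterates may converge to a noncritical point \cite{Wol72}. The usual remedies are to include nearly active or all constraints in the subproblem \cite{Zou60,TV67}, to let earlier iterations restrict the release of constraints \cite{Zou60,FM97}, or to project onto the whole feasible set \cite{HZ16}. Complexity bounds for active set and feasible direction methods with such safeguards are given in \cite{BM18}; see also \cite{LM26}. The classical method that does without them is Rosen's gradient projection method \cite{Ros60,Ros61}. Its convergence remained open until the work of Du and Zhang \cite{DZ86,DZ89}, which is the closest predecessor of this article. Their theorem concerns one $C^1$ objective and nondegenerate linear constraints, released one at a time, and it gives no rate. The rate in \cite{Lue72} is asymptotic and refers to a fixed face. We know of no global complexity bound for Rosen's method, and of no version of the theorem of Du and Zhang for nonlinear constraints or several objectives.

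The goal of this article is to determine when exact active sets suffice. We compare the best slope on the current face with the best slope obtained by leaving it, and we leave if the ratio is below a threshold $\eta_r$, where $r$ is the number of active constraints. Ratio tests of this kind are familiar from \cite{Ros60,Dos97,HZ16}. What matters here is the dependence on $r$.
\begin{itemize}
\item If $\eta_r$ is strictly decreasing, then every block of $N$ iterations makes as much progress, up to a constant, as an unobstructed step. This holds for any number of objectives and for nonlinear or degenerate constraints of constant rank. The number $N$ depends only on how many constraints can be active at once (Theorem~\ref{thm:graded}).
\item The monotonicity is needed. If $\eta_{r+1}\ge\eta_r$ for a single $r\ge2$, the directions of \cite{GPD17} can jam on a problem with two linear objectives (Theorem~\ref{thm:jam}).
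\item For one objective it is not needed. Any number of constraints may be released, in any direction, provided that the slope gains a fixed factor (Theorem~\ref{thm:scalar}). This covers Rosen's method with nonlinear constraints and any value of its parameter. For a small parameter, $N$ is linear in the number of active constraints (Theorem~\ref{thm:rosen}), whereas for a fixed parameter it can be exponential (Example~\ref{ex:km}).
\end{itemize}
In contrast to the convergence theorems of \cite{DZ89,GPD17}, these estimates are uniform in the starting point. They therefore imply an $O(\varepsilon^{-2})$ bound, linear convergence under strong convexity (Theorem~\ref{thm:conv}), and convergence of a subdivision algorithm in spite of the discontinuities (Theorem~\ref{thm:sub}). Our general bounds on $N$ are very large, and we do not claim better constants than those of safeguarded methods.

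The article is organized as follows. Section~\ref{sec:mo} contains the notation and some basic estimates. In Section~\ref{sec:descent} we introduce the methods, bound the number of consecutive short steps and derive the convergence results. Section~\ref{sec:examples} shows by examples where these results end. Section~\ref{sec:conclusion} gives a summary and some open questions.

\section{Multiobjective optimization}\label{sec:mo}
We consider the problem
\begin{equation}\tag{MOP}
\min_{x\in\R^n} F(x)\quad\text{s.t.}\quad H(x)=0,\quad G(x)\le 0
\end{equation}
with $F:\R^n\to\R^m$, $H:\R^n\to\R^{m_H}$, $G:\R^n\to\R^{m_G}$ and feasible set $\cN$. Gradients are row vectors, and inequalities between vectors hold componentwise. A point $x\in\cN$ is \emph{Pareto optimal} if no $y\in\cN$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is \emph{weakly Pareto optimal} if no $y\in\cN$ satisfies $F(y)<F(x)$.

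The \emph{active set} of $x\in\cN$ is $I(x):=\{j:G_j(x)=0\}$. For an index set $J$ let $G_J:=(G_j)_{j\in J}$, $E_J:=(H,G_J)$ and
\[
\cM_J:=E_J^{-1}(0),\qquad T_J(x):=\ker DE_J(x),\qquad \cL_J(x):=\{d\in\ker DH(x):DG_J(x)d\le0\}.
\]
We write $P_J(x)$ for the orthogonal projector onto $T_J(x)$ and $\pi_J$ for the nearest point projection onto $\cM_J$. The following assumptions are made throughout.
\begin{itemize}
\item[]\textbf{(A1):} $F$, $G$ and $H$ are $C^2$.
\item[]\textbf{(A2):} For all $z\in\cN$ and $J\subseteq I(z)$, the rank of $DE_J$ is constant near $z$.
\item[]\textbf{(A3):} The starting points lie in a compact set $\cK=\{x\in\cN:F(x)\le\bar F\}$, where $\bar F\in\R^m$.
\end{itemize}
Assumption (A2) is the relaxed constant rank condition of \cite{MS11}. It holds for arbitrary affine constraints. It also holds if the rows of $DE_{I(z)}(z)$ are linearly independent for all $z\in\cN$ (LICQ), as required for the second strategy in \cite{GPD17}. We set
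\[
q:=\max_{x\in\cK}|I(x)|
\]
and assume $q\ge1$.

\begin{definition}
The \emph{slope} of $d\in\R^n$ at $x$ is $\ell(x,d):=\min_i(-\nabla F_i(x)d)$. Let
\begin{align*}
s_J(x)&:=\max\{\ell(x,d):d\in T_J(x),\ \|d\|\le1\},\\
\sigma_J(x)&:=\max\{\ell(x,d):d\in \cL_J(x),\ \|d\|\le1\},
\end{align*}
and let $\sigma^1_J(x)$ be the value of $s_\emptyset(x)$ for the extended objective function $(F,G_J)$. The index $J$ is omitted if $J=I(x)$. A point $x\in\cN$ is \emph{Pareto critical} if $\sigma(x)=0$, and \emph{$\varepsilon$-critical} if $\sigma(x)\le\varepsilon$.
\end{definition}

All three quantities are nonincreasing in $J$, and $s_J,\sigma_J^1\le\sigma_J$. If one of them is positive, its maximizer is a unique unit vector, because the unit ball is strictly convex. The subproblems (SP1) with $\epsilon=0$ and (SP2) of \cite{GPD17} have the optimal values
\[
\alpha_1(x,0)=-\tfrac12\sigma^1(x)^2\qquad\text{and}\qquad\alpha_2(x)=-\tfrac12s(x)^2,
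\]
and their solutions are multiples of the maximizers for $\sigma^1(x)$ and $s(x)$. Whenever $\sigma^1$ is used in an algorithm, we also make the following assumption from \cite{GPD17}, which is implied by LICQ.
\begin{itemize}
\item[]\textbf{(A4):} For every $x\in\cK$ there is some $e\in\ker DH(x)$ with $DG_{I(x)}(x)e<0$.
\end{itemize}
The next lemma collects the consequences of the constant rank condition that we need.

\begin{lemma}\label{lem:const}
There are $L\ge1$ and $\bar t\in(0,\frac1{2L}]$ such that $\|\nabla F_i\|\le L$ on $\cK$ for all $i$, and such that the following holds for all $J$ and $x\in\cK\cap\cM_J$.
\begin{enumerate}
\item[(a)] For every unit vector $d\in T_J(x)$, the curve $x(t):=\pi_J(x+td)$ is well defined and continuous on $[0,\bar t]$. For every component $\varphi$ of $F$ or $G$,
\[
\|x(t)-x-td\|\le Lt^2,\qquad|\varphi(x(t))-\varphi(x)-t\nabla\varphi(x)d|\le Lt^2.
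\]
\item[(b)] For all $y\in\cM_J$ with $\|y-x\|\le1$ and all $i$,
\[
|F_i(y)-F_i(x)-\nabla F_i(x)P_J(x)(y-x)|\le L\|y-x\|^2.
\]
\item[(c)] The maps $\nabla F_iP_J$, $s_J$, $\sigma_J$ and $\sigma^1_J$ are $L$-Lipschitz on $\cK\cap\cM_J$.
\item[(d)] The union of the sets $I(y)$ over all $y\in\cK$ with $\|y-x\|\le2\bar t$ has at most $q$ elements. For these $y$ we have $\dist(x,\cM_{I(x)\cup I(y)})\le L\|x-y\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness it is enough to argue in a small neighborhood of a point $z\in\cK$, where all active sets are contained in $I(z)$, and for $J\subseteq I(z)$. One then takes a finite subcover and chooses $\bar t$ small compared to its Lebesgue number.

By (A2), the pseudoinverse $DE_J^+$ and the projector $P_J$ are $C^1$ near $z$. By the rank theorem, $\cM_J$ is a $C^2$-submanifold near $z$ with tangent spaces $T_J$, and
\[
\dist(y,\cM_J)=O(\|E_J(y)\|)\quad\text{for $y$ near $z$}.
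\]
The projection $\pi_J$ is single-valued and $C^1$ near $z$ \cite{AM12}. Now (a) follows from $E_J(x+td)=O(t^2)$ and Taylor's theorem, and (d) follows from $E_{I(x)\cup I(y)}(x)=O(\|x-y\|)$. In (b) we have $DE_J(x)(y-x)=O(\|y-x\|^2)$. Multiplying by $DE_J(x)^+$ gives $y-x=P_J(x)(y-x)+O(\|y-x\|^2)$, which proves (b).

In (c), only the statement about $\sigma_J$ does not follow directly from the smoothness of $P_J$. Let $x,y$ be near $z$, let $d\in\cL_J(x)$ with $\|d\|\le1$, and let $w$ be the projection of $d$ onto the cone $\cL_J(y)$. By Carath\'eodory's theorem,
\[
d-w=DH(y)^T\nu+DG_{J'}(y)^T\mu,\qquad\mu\ge0,
\]
for some $J'\subseteq J$ whose gradients are linearly independent modulo the rows of $DH(y)$. For this $J'$ the vector $\mu$ is unique, so we may take $(\nu,\mu)=(DE_{J'}(y)^T)^+(d-w)=O(\|d-w\|)$. Since $DH(x)d=0$ and $DG_{J'}(x)d\le0$, we get
\[
\|d-w\|^2=(d-w)^Td=\nu^TDH(y)d+\mu^TDG_{J'}(y)d\le O(\|d-w\|\,\|x-y\|).
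\]
Thus $\|d-w\|=O(\|x-y\|)$ and $\|w\|\le1$, so $\sigma_J(y)\ge\sigma_J(x)-O(\|x-y\|)$. Finally, a locally Lipschitz function on a compact set is Lipschitz.
\end{proof}

\begin{lemma}\label{lem:lsc}
The function $\sigma$ is lower semicontinuous on $\cK$. Under (A4) there is a constant $C$ with $\sigma\le C\sigma^1$ on $\cK$.
\end{lemma}
\begin{proof}
For $y\in\cK$ near $x$ we have $I(y)\subseteq I(x)$, and hence $\sigma(y)\ge\sigma_{I(y)}(x)-L\|x-y\|\ge\sigma(x)-L\|x-y\|$.

If $e$ satisfies (A4) at $z$, then $P_\emptyset(x)e$ satisfies it with a uniform margin for all $x\in\cK$ near $z$. So there is $a>0$ such that every $x\in\cK$ admits some $e\in\ker DH(x)$ with $\|e\|\le1$ and $\nabla G_j(x)e\le-a$ for $j\in I(x)$. Let $d$ be a maximizer for $\sigma(x)$ and $d':=d+\frac{\sigma(x)}{2L}e$. Then $\|d'\|\le2$, $\ell(x,d')\ge\sigma(x)/2$, and $-\nabla G_j(x)d'\ge a\sigma(x)/(2L)$ for $j\in I(x)$.
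\end{proof}

\section{Descent methods with exact active sets}\label{sec:descent}
We begin with the line search and with a quantitative form of the absence of jamming. We then establish this property, first for several objectives and afterwards, under weaker conditions, for one objective. Its consequences are derived at the end of the section.

\subsection{Steps and runs}\label{subsec:steps}
Let $x\in\cK$ and let $d\in\cL(x)$ be a unit vector with slope $\ell:=\ell(x,d)>0$. We keep the constraints in
\[
W:=\{j\in I(x):\nabla G_j(x)d=0\}
\]
and search along $x(t)=\pi_W(x+td)$. This is called a \emph{face step} if $W=I(x)$ and a \emph{release step} otherwise. For small $t>0$, the point $x(t)$ is feasible with active set $W$. Let $t^b$ be the smallest $t\in(0,\bar t]$ at which a constraint outside $W$ is active, and let $t^b=\infty$ if there is no such $t$. Given $\beta_0>0$ and $\beta,\omega\in(0,1)$, the step length $t$ is the largest of the numbers $\beta^k\min\{t^b,\bar t,\beta_0\ell\}$, $k\ge0$, that satisfies the Armijo condition
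\[
F_i(x(t))\le F_i(x)-\omega t\ell\qquad\forall i.
\]
The new point is $x^+:=x(t)\in\cK$. The step is \emph{blocked} if $t=t^b$, in which case $I(x^+)\supsetneq W$.

By Lemma~\ref{lem:const}(a), the Armijo condition holds for $t\le(1-\omega)\ell/L$. With $\tau:=\omega\min\{\beta_0,\bar t/L,\beta(1-\omega)/L\}$ we therefore have, for all $i$,
\begin{equation}\label{eq:decrease}
F_i(x)-F_i(x^+)\ge
\begin{cases}\tau t\ell&\text{if the step is blocked,}\\ \tau\ell^2&\text{otherwise.}\end{cases}
\end{equation}

\begin{remark}
The analysis uses the line search only through \eqref{eq:decrease}, and $\pi_W(x+td)$ may be replaced by any continuous curve in $\cM_W$ that satisfies the estimates of Lemma~\ref{lem:const}(a). For $m=1$ and affine constraints, exact minimization along the feasible ray is also covered. Indeed, enlarge $L$ so that it bounds the Hessian of $F$ within distance $1$ of $\cK$, and let $t_0:=\min\{\bar t,\ell/(2L)\}$. On $[0,t_0]$ the derivative of $F(x+td)$ is at most $-\ell/2$. So \eqref{eq:decrease} holds, with another $\tau$, if we call a step blocked when $t^b\le t_0$.
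\end{remark}

A \emph{rule} assigns to each noncritical $x\in\cK$ a nonempty set of such directions $d$. If a sequence generated by a rule reaches a Pareto critical point, we continue it as a constant sequence.

\begin{definition}\label{def:jamfree}
A \emph{run} is a sequence of consecutive blocked steps $x_0\to x_1\to\dots\to x_N$. We write $d_j$, $\ell_j$ and $t_j$ for the direction, slope and length of step $j$, and set
\[
I_j:=I(x_j),\qquad\Lambda:=\sum_{j<N}t_j,\qquad\ell_{\min}:=\min_{j<N}\ell_j.
\]
The run is \emph{$\delta$-short} if $\Lambda\le\delta\ell_{\min}$. A rule is \emph{jam-free of order $N$} if there are $c_0,\delta>0$ such that all its directions satisfy $\ell(x,d)\ge c_0\sigma(x)$ and it generates no $\delta$-short run of $N$ steps anywhere in $\cK$.
\end{definition}

We always take $\delta\le\bar t/L$. A $\delta$-short run then has $\Lambda\le\bar t$. Since $\|x_{j+1}-x_j\|\le t_j+Lt_j^2\le2t_j$, any two of its points are at most $2\Lambda$ apart. By Lemma~\ref{lem:const}(d), its active sets are subsets of one set with at most $q$ elements.

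The following lemma says that a run cannot return to a face while descending more steeply than the face allows. It is a finite version, for curved faces and several objectives, of the comparison between steps and chords in the slope lemmas of Du and Zhang \cite{DZ89,Du09}.

\begin{lemma}\label{lem:return}
In a $\delta$-short run let $k<l$, $I_k=I_l$ and $\lambda:=\sum_{j=k}^{l-1}t_j$. Then
\[
\sum_{j=k}^{l-1}t_j\ell_j\le s(x_k)\lambda+6L^2\lambda^2.
\]
In particular, $\ell_j\le s(x_k)+6L^2\Lambda$ for some $j$ with $k\le j<l$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:const}(a),
\begin{equation}\label{eq:sum}
\sum_{j=k}^{l-1}t_j\ell_j\le F_i(x_k)-F_i(x_l)+L\lambda^2\qquad\forall i.
\end{equation}
The vector $w:=P_{I_k}(x_k)(x_l-x_k)$ lies in $T(x_k)$, so $-\nabla F_i(x_k)w\le s(x_k)\|w\|$ for some $i$. Moreover, $\|w\|\le\|x_l-x_k\|\le\lambda+L\lambda^2\le2\lambda$. For this $i$, Lemma~\ref{lem:const}(b) gives
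\[
F_i(x_k)-F_i(x_l)\le s(x_k)(\lambda+L\lambda^2)+4L\lambda^2.
\]
It remains to use $s(x_k)\le L$ and $L\ge1$.
\end{proof}

We will read the active sets of a run as the letters of a word.

\begin{lemma}\label{lem:words}
Consider a word with at most $A\ge1$ different letters.
\begin{enumerate}
\item Suppose that every letter has a real height, and that between any two equal letters there is a letter of strictly smaller height. Then the word has length at most $2^A-1$.
\item If the word has length $6^A$, it contains six adjacent nonempty blocks which all have the same set of letters.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are clear for $A=1$ and follow by induction. In the first, a letter of minimal height occurs only once and splits the word into two words with at most $A-1$ letters. In the second, cut the word into six equal parts. Either each part contains every letter of the word, or one part has at most $A-1$ letters.
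\end{proof}

\subsection{Several objectives -- Decreasing thresholds}
With several objectives, it is not enough to release one constraint at a time. For $F(x)=(x_1-2x_2,\,x_2-2x_1)$ on the quadrant $x\ge0$, the origin is not Pareto critical, although neither edge is a descent direction. We therefore allow any release direction of sufficient slope. Fix $\rho\in\{\sigma,\sigma^1\}$, an accuracy $\gamma\in(0,1]$ and thresholds with
\begin{equation}\label{eq:graded}
\eta_0=1,\qquad0<\eta_{r+1}<\gamma\eta_r\quad\forall r\ge0.
\end{equation}
For $\gamma=1$, any strictly decreasing positive sequence starting at $1$ will do, for example $\eta_r=1/(r+1)$. The resulting method is Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{(Descent method with exact active sets)}\label{algo}
\begin{algorithmic}[1]
\Require $x_0\in\cK$, $\rho\in\{\sigma,\sigma^1\}$, $\gamma\in(0,1]$, thresholds $(\eta_r)_r$.
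\For{$k=0,1,\dots$}
\State If $\rho(x_k)=0$, stop. Otherwise set $r=|I(x_k)|$.
\If{$s(x_k)\ge\eta_r\rho(x_k)$}
\State Choose a unit vector $d_k\in T(x_k)$ with $\ell(x_k,d_k)\ge\gamma s(x_k)$.
\Else
\State Choose a unit vector $d_k\in\cL(x_k)$ with $\ell(x_k,d_k)\ge\gamma\rho(x_k)$.
\EndIf
\State Compute $x_{k+1}$ from $x_k$ and $d_k$ as in Section~\ref{subsec:steps}.
\EndFor
\end{algorithmic}
\end{algorithm}

If $r=0$, then $s(x_k)=\rho(x_k)$ and Step 4 is used. In Step 6 we thus have $\gamma\rho(x_k)>s(x_k)$, so this is always a release step.

\begin{remark}\label{rem:special}
\begin{enumerate}
\item Take $\rho=\sigma^1$, $\gamma=1$ and the maximizers for $s$ and $\sigma^1$ as directions. Apart from the line search, this is \cite[Algorithm 3]{GPD17} with $\epsilon=0$ and with the test $\alpha_2(x)>-\eta$ replaced by $\alpha_2(x)>\eta_r^2\,\alpha_1(x,0)$.
\item Newton-type directions are included. Let $v$ minimize $\max_i(\nabla F_i(x)v+\frac12v^TB_iv)$ over $T(x)$, where the $B_i$ are symmetric with eigenvalues in $[b_1,b_2]$, $b_1>0$. If $\ell$ is the slope of $v/\|v\|$, the optimal value lies between $-\ell^2/(2b_1)$ and $-s(x)^2/(2b_2)$. So Step 4 holds with $\gamma=\sqrt{b_1/b_2}$.
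\end{enumerate}
\end{remark}

We can now prove the main result for several objectives.

\begin{theorem}\label{thm:graded}
If \eqref{eq:graded} holds, then Algorithm~\ref{algo} is jam-free of order $(q+1)2^{2^q}$. For $\rho=\sigma$ and $\gamma=1$ it is jam-free of order $2^{q(q+1)}$. In both cases one can take
\[
\delta=\min\Big\{\frac{\bar t}{L},\frac{1-\theta}{11L^2}\Big\},\qquad\text{where}\quad\theta:=\max_{r<q}\frac{\eta_{r+1}}{\gamma\eta_r}<1.
\]
\end{theorem}
\begin{proof}
Every direction has slope at least $\gamma\eta_q\rho(x)$, so Lemma~\ref{lem:lsc} provides $c_0$. Consider a $\delta$-short run. Face steps strictly enlarge the active set, so at most $q$ of them occur in succession.

Let $j$ be any step and let $j'\ge j$ be the first release step from $j$ on, assuming that there is one. We claim that
\begin{equation}\label{eq:gain}
s(x_{j'})\le\theta\ell_j+2L\Lambda.
\end{equation}
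If $j'=j$, then $s(x_j)<\eta_1\rho(x_j)\le\theta\gamma\rho(x_j)\le\theta\ell_j$. Otherwise $I_{j'}\supsetneq I_j$, and Lemma~\ref{lem:const}(c) gives
\[
\rho(x_{j'})\le\rho_{I_j}(x_{j'})\le\rho(x_j)+2L\Lambda.
\]
Let $r:=|I_j|$. The test in Step 3 fails at $x_{j'}$ and holds at $x_j$, so
\[
s(x_{j'})<\eta_{r+1}\rho(x_{j'})\le\theta\gamma\eta_r\rho(x_j)+2L\Lambda\le\theta\gamma s(x_j)+2L\Lambda\le\theta\ell_j+2L\Lambda.
\]
This proves \eqref{eq:gain}.

Give each active set $J$ of the run the height $h(J):=\min\{s(x_j):I_j=J\}$. By Lemma~\ref{lem:const}(c) we have $s(x_j)\le h(I_j)+2L\Lambda$ for all $j$. Suppose that $k<l$ are release steps with $I_k=I_l$. Take $j$ from Lemma~\ref{lem:return} and the corresponding $j'\le l$. Then
\[
h(I_{j'})\le\ell_j-(1-\theta)\ell_{\min}+2L\Lambda\le h(I_k)-(1-\theta)\ell_{\min}+10L^2\Lambda<h(I_k),
\]
and in particular $k<j'<l$. So Lemma~\ref{lem:words}(1) applies, with $A=2^q$, to the word formed by the active sets at the release steps. There are thus at most $2^{2^q}-1$ release steps, and the run has fewer than $(q+1)2^{2^q}$ steps.

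Now let $\rho=\sigma$ and $\gamma=1$, and let $W_j$ be the set of constraints kept in step $j$. We have $\sigma_{W_j}(x_j)=\sigma(x_j)$. For a face step this is trivial. For a release step it holds because $d_j$ is the maximizer for $\sigma(x_j)$, and constraints that are not binding at the maximizer of a concave program can be omitted. Hence
\[
\sigma(x_{j+1})\le\sigma_{W_j}(x_{j+1})\le\sigma(x_j)+2Lt_j.
\]
Suppose that $k<l$, $I_k=I_l$ and $|I_j|\le r:=|I_k|$ for $k\le j\le l$. Then step $k$ is a release step, and every face step $j$ with $k\le j<l$ has $|I_j|<r$. For all $k\le j<l$ it follows that
\[
\ell_j\ge\eta_{r-1}\sigma(x_j)\qquad\text{and}\qquad\sigma(x_k)\le\sigma(x_l)+2L\Lambda\le\sigma(x_j)+4L\Lambda.
\]
Therefore $s(x_k)<\eta_r\sigma(x_k)\le\theta\ell_j+4L\Lambda$ for all these $j$. Lemma~\ref{lem:return} now yields $(1-\theta)\ell_{\min}\le10L^2\Lambda$, which is impossible.

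So between two equal active sets there is one with more elements. Let $n_r$ be the largest number of consecutive points of the run with at most $r$ active constraints, and $n_{-1}:=0$. Among such points, each active set of size $r$ occurs at most once, so $n_r+1\le(\binom qr+1)(n_{r-1}+1)$. This gives $n_q<2^{q(q+1)}$.
\end{proof}

\subsection{One objective -- Constant thresholds and Rosen's method}
In this subsection let $m=1$. We set $v_J(x):=-P_J(x)\nabla F(x)^T$ and $v(x):=v_{I(x)}(x)$, so that $s(x)=\|v(x)\|$. With a constant threshold, \eqref{eq:gain} is lost for face steps. A run could then spend almost all of its length on faces of minimal slope and pass from one to another by tiny steep steps. The next proof shows that this cannot happen for one objective.

\begin{theorem}\label{thm:scalar}
Let $m=1$, $c_0>0$ and $\theta\in(0,1)$. Suppose that every direction of a rule satisfies $\ell(x,d)\ge c_0\sigma(x)$ and
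\[
d=v(x)/s(x)\qquad\text{or}\qquad s(x)\le\theta\,\ell(x,d).
\]
Then the rule is jam-free of order $6^{2^q}$. In particular, this holds for Algorithm~\ref{algo} with $\gamma=1$ and arbitrary thresholds $\eta_r\in(0,1)$.
\end{theorem}
\begin{proof}
The first alternative gives a face step and the second a release step. Assume that there is a sequence of $\delta$-short runs of $6^{2^q}$ steps with $\delta\to0$. Limits and Landau symbols refer to this sequence, and we pass to subsequences freely. In particular, all runs can be assumed to have the same active sets and the same release steps.

By Lemma~\ref{lem:words}(2) there are six adjacent blocks of indices $B_1,\dots,B_6$ in which the same active sets occur. From now on all indices lie in these blocks. For a set $E$ of indices let $\lambda(E):=\sum_{j\in E}t_j$. Let
\[
s_*:=\min_js(x_j).
\]
Since every active set occurs repeatedly, Lemmas~\ref{lem:return} and~\ref{lem:const}(c) give $s_*\ge\ell_{\min}-8L^2\Lambda$. Hence $s_*>0$ and $\Lambda=o(s_*)$. Note that $\ell_j\ge s(x_j)\ge s_*$, and put $e_j:=v(x_j)/s(x_j)$.

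We may assume that each quotient $s(x_j)/s_*$ converges in $[1,\infty]$, and we call $j$ \emph{flat} if the limit is $1$. At least one index is flat. If $j$ is flat and $I_{j'}\supseteq I_j$, then $j'$ is flat by Lemma~\ref{lem:const}(c). We call step $j$ \emph{steep} if it is a release step or if $j$ is not flat. There is $\zeta>0$ such that eventually
\begin{equation}\label{eq:steep}
\ell_j\ge(1+\zeta)s_*\quad\text{for all steep steps }j.
\end{equation}

\textbf{Part 1: Loops are almost straight.} A \emph{loop} consists of the steps $k,\dots,l-1$, where $k<l$ are flat and $I_k=I_l$. Let $\lambda$ be its length. Lemma~\ref{lem:return} gives $\sum t_j(\ell_j-s_*)\le o(s_*\lambda)$, where the sum extends over the loop. All terms are nonnegative, so by \eqref{eq:steep} the steep steps of the loop have total length $o(\lambda)$. Moreover, \eqref{eq:sum} and Lemma~\ref{lem:const}(a),(b) imply
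\[
s_*\lambda\le v(x_k)^T(x_l-x_k)+O(\lambda^2)=s(x_k)\sum t_je_k^Td_j+O(\lambda^2).
\]
Since $\|d_j-e_k\|^2=2(1-e_k^Td_j)$, we obtain
\begin{equation}\label{eq:straight}
\sum t_j\|d_j-e_k\|^2=o(\lambda).
\end{equation}
The same holds with $e_l$ in place of $e_k$, because $e_k-e_l\to0$ by Lemma~\ref{lem:const}(c).

\textbf{Part 2: An excursion between parallel directions.} An \emph{excursion} is a pair of flat indices $a<b$ such that the steps $a,\dots,b-1$ are all steep. There is an excursion in $B_1\cup B_2$. To see this, take a flat $j\in B_1$ and $j'\in B_2$ with $I_j=I_{j'}$. The steps $j,\dots,j'-1$ cannot all be face steps, so there is a first steep step $a$ among them. It is flat, since $I_a\supseteq I_j$. Let $b\le j'$ be the next flat index. In the same way we find an excursion in $B_5\cup B_6$.

We may assume that one of the following cases holds for all runs.

\emph{Case 1: $\lambda(B_4)\le\lambda(B_3)$.} Take an excursion $(a,b)$ in $B_1\cup B_2$ and $a',b'\in B_4$ with $I_{a'}=I_a$ and $I_{b'}=I_b$. Consider the loops from $a$ to $a'$ and from $b$ to $b'$, and let $E:=\{b,\dots,\max B_3\}$.

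\emph{Case 2: $\lambda(B_3)\le\lambda(B_4)$.} Take an excursion $(a,b)$ in $B_5\cup B_6$ and $a',b'\in B_3$ with $I_{a'}=I_a$ and $I_{b'}=I_b$. Consider the loops from $a'$ to $a$ and from $b'$ to $b$, and let $E:=\{\min B_4,\dots,a-1\}$.

In both cases $E$ contains the longer of the two middle blocks. Each of the two loops consists of $E$, a part of the shorter middle block and possibly the steps of the excursion. The latter are steep and hence negligible by Part 1. So both loops have length at most $(2+o(1))\lambda(E)$, and \eqref{eq:straight} yields
\[
\lambda(E)\|e_a-e_b\|^2\le2\sum_{j\in E}t_j\big(\|d_j-e_a\|^2+\|d_j-e_b\|^2\big)=o(\lambda(E)).
\]
As $a$ and $b$ are flat, this means that $\|v(x_a)-v(x_b)\|=o(s_*)$.

\textbf{Part 3: The contradiction.} Let $\lambda:=t_a+\dots+t_{b-1}$. By Lemma~\ref{lem:const}(d) there is $y\in\cM_{I_a}\cap\cM_{I_b}$ at distance $O(\lambda)$ from $x_a$ and $x_b$. Applying Lemma~\ref{lem:const}(b) at both points, we get
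\begin{align*}
F(x_a)-F(x_b)&=v(x_a)^T(y-x_a)+v(x_b)^T(x_b-y)+O(\lambda^2)\\
&=v(x_a)^T(x_b-x_a)+o(s_*\lambda)\le(1+o(1))s_*\lambda.
\end{align*}
But Lemma~\ref{lem:const}(a) and \eqref{eq:steep} give $F(x_a)-F(x_b)\ge(1+\zeta)s_*\lambda-L\lambda^2$. Since $\lambda=o(s_*)$, this is a contradiction.
\end{proof}

We now turn to Rosen's method, in the form analyzed in \cite{DZ89}. Assume LICQ and let $a_j(x):=P_\emptyset(x)\nabla G_j(x)^T$. Choose $\kappa>1$ such that, for all $x\in\cK$, the singular values of the matrix with columns $a_j(x)$, $j\in I(x)$, lie in $(1/\kappa,\kappa)$. The multipliers $\mu^J(x)$ are defined by
\begin{equation}\label{eq:mult}
-P_\emptyset\nabla F^T=v_J+\sum_{j\in J}\mu_j^Ja_j.
\end{equation}
At a noncritical point $x$ let $I:=I(x)$ and $\bar\mu:=\max(\{0\}\cup\{-\mu_j^I:j\in I\})$. \emph{Rosen's rule} with parameter $c>0$ takes the direction of $v_I$ if $\|v_I\|>c\bar\mu$. Otherwise $\bar\mu>0$, and it takes the direction of $v_{I\setminus\{h\}}$, where $\mu_h^I=-\bar\mu$.

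\begin{theorem}\label{thm:rosen}
Let $m=1$ and assume LICQ. For every $c>0$, Rosen's rule is jam-free of order $6^{2^q}$. For $c\le1/(5\kappa^3)$ it is jam-free of order $q+2$.
\end{theorem}
\begin{proof}
Multiplying \eqref{eq:mult} by a unit vector in $\cL(x)$ shows that $\sigma(x)\le s(x)+q\kappa\bar\mu$. A face step has slope $\ell=s(x)>c\bar\mu$. In the other case let $W:=I\setminus\{h\}$. Then $v_W=v_I-\bar\mu P_Wa_h$ is an orthogonal decomposition, and $\|P_Wa_h\|\ge1/\kappa$. Thus $\nabla G_hv_W=-\bar\mu\|P_Wa_h\|^2<0$ and
\[
\ell^2=\|v_W\|^2\ge s(x)^2+\bar\mu^2/\kappa^2\ge\big(1+(c\kappa)^{-2}\big)s(x)^2.
\]
In both cases $\ell$ is at least a fixed multiple of $\sigma(x)$, so Theorem~\ref{thm:scalar} applies.

Now let $c\le1/(5\kappa^3)$. Cover $\cK$ by finitely many open balls with centers $z\in\cK$ on which all active sets lie in $I(z)$, the singular value bounds hold for $I(z)$, and $v_J$ and $\mu^J$ are Lipschitz for all $J\subseteq I(z)$. For small $\delta$, every $\delta$-short run lies in one of these balls. Suppose that it has a release step $k$, with data $I$, $h$ and $\bar\mu$.

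Let $I\setminus\{h\}\subseteq J\subseteq I(z)\setminus\{h\}$, and evaluate everything at $x_k$. By \eqref{eq:mult}, $v_J=P_J(v_I-\bar\mu a_h)$. Further, $\mu^J$ is the sum of $(\mu_j^I)_{j\ne h}$, extended by zeros, and the least squares coefficients of $v_I-\bar\mu a_h$ with respect to $(a_j)_{j\in J}$. Using $\|v_I\|\le c\bar\mu$ and $1/\kappa\le\|P_Ja_h\|\le\|a_h\|\le\kappa$, we find
\[
\frac{4\bar\mu}{5\kappa}\le\|v_J\|\le2\kappa\bar\mu,\qquad
\nabla G_hv_J\le-\frac{4\bar\mu}{5\kappa^2},\qquad
-c\mu^J_j\le3c\kappa^2\bar\mu\le\frac{3\bar\mu}{5\kappa}\quad\forall j\in J.
\]
Since $\Lambda\le\delta\ell_k\le2\kappa\delta\bar\mu$, the vectors $v_J$ and $\mu^J$ change only by $O(\delta\bar\mu)$ along the run. Hence, for small $\delta$, the rule takes a face step at every point $x_j$ of the run whose active set is such a $J$, and $\nabla G_h(x_j)d_j\le-1/(5\kappa^3)$. The last inequality also holds for $j=k$. By Lemma~\ref{lem:const}(a), all these steps strictly decrease $G_h$ if $\delta$ is small.

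It follows by induction that $h$ does not become active again and that all steps after $k$ are face steps. So the run has at most one release step. This step does not decrease the number of active constraints, and every other step increases it. The run therefore has at most $q+1$ steps.
\end{proof}

\subsection{Convergence and complexity}
We return to an arbitrary number of objectives. The results of this and the next subsection apply to all rules in Theorems~\ref{thm:graded}, \ref{thm:scalar} and~\ref{thm:rosen}. Let $\cP$ be the set of Pareto critical points in $\cK$.

\begin{lemma}\label{lem:uniform}
Consider a rule that is jam-free of order $N$, and let $c_1:=\tau\delta c_0^2$.
\begin{enumerate}
\item Every generated sequence satisfies
\begin{equation}\label{eq:block}
F_i(x_{k+N})\le F_i(x_k)-c_1\min_{k\le j<k+N}\sigma(x_j)^2\qquad\forall i,k.
\end{equation}
\item For every $\bar x\in\cK\setminus\cP$ there are $R,c_2>0$ such that $F_i(x_N)\le F_i(x_0)-c_2$ for all $i$ and all generated sequences with $\|x_0-\bar x\|\le R$.
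\end{enumerate}
\end{lemma}
\begin{proof}
If one of the points in the minimum is critical, \eqref{eq:block} is trivial. If one of the $N$ steps is not blocked, it follows from \eqref{eq:decrease}, since $\delta\le1$. Otherwise the steps form a run with $\Lambda>\delta\ell_{\min}$, and every objective decreases by at least $\tau\Lambda\ell_{\min}\ge\tau\delta\ell_{\min}^2$.

For the second claim, use Lemma~\ref{lem:lsc} to choose $R$ such that $\sigma\ge\bar\sigma:=\sigma(\bar x)/2$ at all points of $\cK$ within distance $2R$ of $\bar x$. If $x_0,\dots,x_{N-1}$ stay in this ball, apply \eqref{eq:block}. Otherwise consider the steps up to the first exit. Their slopes are at least $c_0\bar\sigma$. Either one of them is not blocked, or all are blocked and their total length is at least $R/2$. In both cases \eqref{eq:decrease} gives a fixed decrease.
\end{proof}

\begin{theorem}\label{thm:conv}
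Let $(x_k)_k$ be generated by a rule that is jam-free of order $N$.
\begin{enumerate}
\item Every accumulation point of $(x_k)_k$ is Pareto critical.
\item An $\varepsilon$-critical point is reached after at most $N(1+\Delta/(c_1\varepsilon^2))$ iterations, where $\Delta:=F_1(x_0)-\min_\cK F_1$.
\item If $\cN$ is convex and all $F_i$ are strongly convex, then $(x_k)_k$ converges R-linearly to a Pareto optimal point.
\end{enumerate}
\end{theorem}
\begin{proof}
The sequence $(F_1(x_k))_k$ is nonincreasing and bounded. So the first claim follows from Lemma~\ref{lem:uniform}(2), and the second by summing \eqref{eq:block}.

For the third claim let $\mu>0$ be a common modulus of strong convexity. We use the merit function of \cite{TFY23},
\[
u(x):=\sup_{y\in\cN}\min_i\,(F_i(x)-F_i(y))\ge0.
\]
For $y\in\cN$ we have $y-x\in\cL(x)$, so $\min_i(F_i(x)-F_i(y))\le\sigma(x)\|y-x\|-\frac\mu2\|y-x\|^2$. Hence $2\mu u\le\sigma^2$. As $u(x_k)$ is nonincreasing, \eqref{eq:block} gives
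\[
(1+2\mu c_1)\,u(x_{k+N})\le u(x_k).
\]
If $y\in\cN$ and $F(y)\le F(x_k)$, then inserting the midpoint of $y$ and $x_k$ into the definition of $u$ shows that $\|y-x_k\|^2\le8u(x_k)/\mu$. With $y=x_l$ for $l>k$, this proves R-linear convergence to some $\bar x$. It also shows that $\bar x$ is the only $y\in\cN$ with $F(y)\le F(\bar x)$.
\end{proof}

No strict complementarity is needed for this theorem. If it holds, the large number $N$ plays no role asymptotically, by an identification argument in the spirit of \cite{BM88}.

\begin{theorem}
Assume LICQ and \eqref{eq:graded}, and let Algorithm~\ref{algo} generate infinitely many steps with $x_k\to\bar x$. Suppose that $\mu>0$ whenever
\[
DF(\bar x)^T\lambda+DH(\bar x)^T\nu+DG_{I(\bar x)}(\bar x)^T\mu=0,\qquad\lambda\ge0,\quad\textstyle\sum_i\lambda_i=1,\quad\mu\ge0.
\]
Then for large $k$ we have $I(x_k)=I(\bar x)$, and step $k$ is a face step that is not blocked.
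\end{theorem}
\begin{proof}
By the minimax theorem, $\sigma(x)$ is the minimum of $\|DF(x)^T\lambda+DH(x)^T\nu+DG_{I(x)}(x)^T\mu\|$ over $\lambda$ in the unit simplex, all $\nu$ and $\mu\ge0$. Without the sign condition on $\mu$, the minimum is $s(x)$. If $x\to\bar x$ and $\sigma(x)\to0$, the minimizers, extended by zeros, are bounded by LICQ and accumulate at solutions of the above system. So if $\|x-\bar x\|$ and $\sigma(x)$ are small, then $I(x)=I(\bar x)$ and $\mu>0$. By convexity, $s(x)=\sigma(x)\ge\rho(x)$ in this case, and a face step is taken.

By \eqref{eq:block}, this applies to $x_k$ for some arbitrarily large $k$. Then $I(x_{k+1})=I(\bar x)$ as well, and $\sigma(x_{k+1})\le L\|x_{k+1}-\bar x\|$ because $\sigma(\bar x)=0$. The claim follows by induction.
\end{proof}

\subsection{Computing the set of Pareto critical points}
Fix a rule that is jam-free of order $N$, and select one of its directions at each noncritical point. One iteration is then a map $\Phi:\cK\to\cK$ with fixed point set $\cP$. This map is discontinuous in general, and Example~\ref{ex:sub} shows that subdivision can fail for it. We use $\Psi:=\Phi^N$ instead.

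Following \cite{DH97,DSH05}, start with $Q_0:=\cK$. In stage $k\ge1$, write $Q_{k-1}$ as a finite union of compact cells of diameter at most $h_k$, where $h_k\to0$. Let $Q_k$ be the union of the cells $B$ that pass a selection test. We consider the two tests
\[
\text{(S1)}\quad\Psi(B)\cap B\ne\emptyset,\qquad\qquad\text{(S2)}\quad\Psi(Q_{k-1})\cap B\ne\emptyset,
\]
of which (S2) is the one used in \cite{DH97}.

\begin{theorem}\label{thm:sub}
With (S1), the sets $Q_k$ converge to $\cP$ in the Hausdorff distance. The same holds with (S2) if all points of $\cP$ are weakly Pareto optimal, in particular if $\cN$ and all $F_i$ are convex.
\end{theorem}
\begin{proof}
The sets $Q_k$ are compact and nested, and they contain the nonempty set $\cP$. They thus converge to their intersection $Q$, and we have to show that $Q\subseteq\cP$. Let $x\in Q$.

With (S1) there are points $y_k\to x$ with $\Psi(y_k)\to x$. Then $F(\Psi(y_k))-F(y_k)\to0$, so $x\in\cP$ by Lemma~\ref{lem:uniform}(2).

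With (S2), let $x^*$ maximize $F_1$ on the compact set $Q':=\{y\in Q:F(y)\ge F(x)\}$. There are $y_k\in Q_{k-1}$ with $\Psi(y_k)\to x^*$, and a subsequence of $(y_k)_k$ converges to some $y\in Q$. We have $F(y)\ge F(x^*)$, so $y\in Q'$. If $y$ were not critical, Lemma~\ref{lem:uniform}(2) would give $F_1(y)>F_1(x^*)$. Hence $y\in\cP$. If $x$ were not critical, then $F(\Phi(x))<F(x)\le F(y)$, which contradicts the weak optimality of $y$.
\end{proof}

\section{Examples}\label{sec:examples}
In this section we show that the distinctions made above are necessary. We first prove that Theorem~\ref{thm:scalar} has no analogue for two objectives. Together with Theorem~\ref{thm:graded}, this identifies strict monotonicity as the right condition on the thresholds from $r=2$ on.

\begin{theorem}\label{thm:jam}
Consider Algorithm~\ref{algo} in the form of Remark~\ref{rem:special}(1), but with thresholds that satisfy $0<\eta_r\le\eta_{r+1}<1$ for some $r\ge2$. Then there is an MOP with two linear objectives, $C^\infty$ inequality constraints satisfying LICQ and a compact feasible set, on which the iterates converge to a noncritical point from a suitable starting point.
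\end{theorem}
\begin{proof}
The feasible set is built from two cones whose tips move with a variable $z$. The iterates will alternate between the two tips.

\textbf{The release direction.} On $\R^r$ consider the linearly independent forms
\[
g_1(y):=-y_1-2y_2,\qquad g_j(y):=-y_1-y_j\quad(2\le j\le r),
\]
and the open convex cone $C:=\{y:g_j(y)<0\ \forall j\}$. It contains $e:=(1,0,\dots,0)$ and $(-1,2,\dots,2)$. For $b\ge0$ let
\[
\varrho(b):=\max\big\{\min\{b\zeta-u_1,\ b\zeta-u_1',\ -g_1(u),\dots,-g_r(u)\}:\|(u,u',\zeta)\|\le1\big\},
\]
where $u,u'\in\R^r$ and $\zeta\in\R$. This function is continuous and bounded, and $\varrho(0)>0$. So we can fix $b>0$ with $b=\eta_r\varrho$, where $\varrho:=\varrho(b)$.

Let $(u,u',\zeta)$ be the unique maximizer. Then $u\in C$, and $b\zeta\le b<\varrho$ implies $u_1<0$ and $u_1'<0$. By uniqueness, $\zeta\ge0$ and $u'$ is a negative multiple of $e$. In particular, $-u'\in C$. Define $K>0$ by $K(u_1+u_1')=-2\varrho$.

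\textbf{The iterates.} The variables are $x=(y^1,y^2,z,w)\in\R^r\times\R^r\times\R\times\R$, and $e_z$ is the unit vector in the $z$-direction. Let $i(k)\in\{1,2\}$ be congruent to $k$ modulo $2$. Let $d_k$ be the unit vector with $y^{i(k)}$-component $u$, $y^{i(k+1)}$-component $u'$, $z$-component $\zeta$ and $w$-component $0$. Let $\psi(z):=\exp(1/z)$ for $z<0$ and $\psi(z):=0$ for $z\ge0$. For large $k$ set
\[
z_k:=-2^{-k},\qquad t_k:=\frac{\psi(z_k)-\psi(z_{k+1})}{2\varrho}>0,\qquad z_k':=z_k+\zeta t_k,
\]
and let $Y_k=(Y_k^1,Y_k^2)$ be the $(y^1,y^2)$-component of $-\sum_{j\ge k}t_jd_j$. Then $\|Y_k\|=O(\exp(-2^k))$ and $z_{k+1}-z_k'\ge2^{-k-2}$. We will show that the algorithm visits, in turn, the points
\[
x_k:=(Y_k,z_k,0),\qquad x_k':=x_k+t_kd_k=(Y_{k+1},z_k',0),\qquad x_{k+1}=x_k'+(z_{k+1}-z_k')e_z.
\]

\textbf{The problem.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. For $i\in\{1,2\}$ and all large $k$ with $i(k)=i$, define
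\[
\xi^i(z):=Y_k^i+\chi\Big(\frac{z-z_k'}{z_{k+1}-z_k'}\Big)\big(Y_{k+2}^i-Y_k^i\big)\qquad\text{for }z\in[z_{k-1},z_{k+1}].
\]
Extend $\xi^i$ as a constant to the left, and by $0$ for $z\ge0$. The pieces fit together smoothly. The derivative of order $p$ is $O(2^{pk}\exp(-2^k))$ on the $k$-th piece, so $\xi^i$ is $C^\infty$ and all its derivatives vanish at $0$. The objectives and constraints are
\[
F_i(x):=y_1^i-bz,\qquad G_{ij}(x):=g_j(y^i-\xi^i(z)),\qquad G_0(x):=K(y_1^1+y_1^2)-\psi(z)+w
\]
for $i\in\{1,2\}$ and $1\le j\le r$.

The derivative of $G$ with respect to $(y^1,y^2,w)$ is a constant invertible matrix, so LICQ holds. To make the feasible set compact, we add the constraint $\|x\|^2\le R^2$. For small $R$ this preserves LICQ. Indeed, $G(0)=0$, so $DG_J(x)x=O(\|x\|^2)$ on $\cM_J$, and a small $x\ne0$ in $\cM_J$ is not in the row space of $DG_J(x)$. At the origin, $e_z$ is tangent to all active constraints and has slope $b$. So the origin is not Pareto critical.

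\textbf{The active sets.} Let $i:=i(k)$ and $i':=i(k+1)$. At the point $x_k+td_k$ with $0\le t\le t_k$ we have
\[
y^i-\xi^i(z)=tu,\qquad y^{i'}-\xi^{i'}(z)=-(t_k-t)u'.
\]
Moreover, $G_0(x_k)=2\varrho\sum_{j\ge k}t_j-\psi(z_k)=0$. For large $k$ we have
\begin{equation}\label{eq:dummy}
\nabla G_0\,d_k=-2\varrho-\zeta\psi'(z)\le-\varrho
\end{equation}
on this segment.

On the segment from $x_k'$ to $x_{k+1}$ we have $y^{i'}=\xi^{i'}(z)$. The vector $y^i-\xi^i(z)$ is a convex combination of $t_ku$ and $-t_{k+1}u'$, and so it lies in $C$. Finally, $G_0=\psi(z_{k+1})-\psi(z)$ is negative except at $x_{k+1}$.

Both segments are therefore feasible, and a new constraint becomes active exactly at their ends. At $x_k'$ the active constraints are the $r$ constraints $G_{i'j}$. At $x_{k+1}$ they are these and $G_0$. The derivative of $\xi^{i'}$ vanishes at both points.

\textbf{The decisions.} At $x_k'$ we have $\sigma^1=\varrho$, with maximizer $d_{k+1}$. Vectors in $T(x_k')$ have no $y^{i'}$-component, so $s(x_k')=b$, with the unique maximizer $e_z$. Since $b=\eta_r\varrho$, the algorithm takes a face step along $e_z$.

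At $x_{k+1}$, the additional constraint $G_0$ changes neither $\sigma^1$ nor its maximizer, by \eqref{eq:dummy}. But it removes $e_z$ from the tangent space, because $\psi'(z_{k+1})\ne0$. Hence
\[
s(x_{k+1})<b=\eta_r\varrho\le\eta_{r+1}\sigma^1(x_{k+1}),
\]
and the algorithm takes a release step along $d_{k+1}$.

Up to the next active constraint, both search curves are the straight segments considered above. The Armijo condition holds on them since $F$ is linear, and for large $k$ they are shorter than $\min\{\bar t,\beta_0b\}$. So all steps are blocked, and the sequence started at $x_k'$ converges to the origin.
\end{proof}

For $\eta_r=\eta_{r+1}$, this example lies exactly on the threshold, and we do not claim that the behavior is generic. It does rule out a convergence theorem for every constant threshold, however small.

The next example shows that the linear order in Theorem~\ref{thm:rosen} cannot hold for a parameter that is independent of the problem. For exponential lower bounds on active set methods with nonlinear objectives, see \cite{DM25}.

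\begin{example}\label{ex:km}
Fix $c>0$ and $p\ge1$. There is a nondegenerate linear program $\min\{g^Ty:Ay\le b\}$ with $p$ variables and $2p$ inequalities on which the simplex method, releasing the unique most negative multiplier at each vertex, takes $2^p-1$ steps from a vertex $y_0$ (\cite{KM72}, \cite[Chapter 4]{Chv83}). For $\epsilon>0$ consider
\[
\min\{g^Ty:Ay+\epsilon w\le b\},\qquad(y,w)\in\R^p\times\R^{2p},
\]
which satisfies LICQ. Let $I$ be the active set of a vertex of the original problem, and let $\epsilon\to0$. Then $v_I\to0$, the vector $\mu^I$ tends to the original multipliers, and $v_{I\setminus\{h\}}$ tends to a direction of the corresponding edge. Start at $(y_0,0)$ and follow each of Rosen's directions up to the next constraint. By induction, for small $\epsilon$ this produces a polygon with the same $2^p$ active sets as the simplex path.

The new feasible set is a cone with apex $(0,b/\epsilon)$. Shrinking the polygon toward the apex preserves its active sets, directions and slopes. This gives $\delta$-short runs of $2^p-1$ steps for every $\delta>0$. A ball constraint centered at the apex makes the feasible set compact, and it preserves LICQ because its gradient is orthogonal to the other active gradients. On this problem with $2p+1$ constraints, Rosen's rule is therefore not jam-free of any order below $2^p$.
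\end{example}

Finally, we show why an iterate of $\Phi$ is used in Theorem~\ref{thm:sub}.

\begin{example}\label{ex:sub}
Minimize $x_1+x_2$ on $[0,1]^2$ by Algorithm~\ref{algo} with $\gamma=1$, and subdivide into closed dyadic squares. The only critical point is the origin. For $0<x_2<1$ and small $t>0$ we have $\Phi(t,x_2)=(0,x_2-t)$. So every square along the edge $x_1=0$ meets its own image under $\Phi$. If $\Phi$ is used in place of $\Psi$, this whole edge survives both (S1) and (S2) at every stage.
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}
\subsection{Conclusion}
We have shown that active set descent needs neither a tolerance nor a memory to reach Pareto critical points. For the two strategies of \cite{GPD17}, it suffices to switch by a relative test whose threshold decreases strictly with the number of active constraints. This monotonicity cannot be dropped for two objectives. For one objective a fixed gain in slope is enough, which covers Rosen's method with nonlinear constraints. In each of the positive cases, a fixed number of iterations gives a uniform decrease. The complexity bound, the linear rate and the convergence of the subdivision algorithm all follow from this property.

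\subsection{Future work}
Several questions remain open.
\begin{itemize}
\item The orders in Theorems~\ref{thm:graded} and~\ref{thm:scalar} are far above the lower bound of Example~\ref{ex:km}. We do not know the true growth, nor whether some rule has polynomial order for two objectives and well-conditioned constraints.
\item The constant rank condition makes the faces smooth and makes them intersect cleanly. It would be interesting to know whether analytic constraints satisfying only (A4) admit a jam-free rule based on a stratification.
\item Our steps land exactly on the boundary. An analysis with inexact projections, whose errors are tied to the step length, would be closer to an implementation.
\item Theorem~\ref{thm:sub} assumes exact selection tests and gives no bound on the number of cells. Both points matter for the cost of computing the whole Pareto set.
\end{itemize}

\end{document}
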